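# The Exponential Cost of Reciprocity in Model Reduction of Networked Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of keeping a reduced Lur'e network reciprocal, that is, symmetrically coupled with its output collocated with its input. We consider uniformly damped networks of scalar subsystems with a common slope-restricted nonlinearity, one input and one collocated output. The error is the $\mathcal L_2$-gain of the output mismatch, in the worst case over the nonlinearity. We construct networks of maximum degree three for which every reciprocal Lur'e model with error $\varepsilon$ has at least $\exp(\varepsilon^{-c})$ nonlinear elements. In contrast, every network of bounded degree has an absolutely stable model with error $\varepsilon$ and at most $\varepsilon^{-C}$ nodes, given by the clustering projection of Dou, Cheng and Scherpen with suitably chosen weights. For bounded degree, both growth rates are optimal in their model classes apart from the exponents. If signed couplings are allowed, polynomial size suffices for all degrees.

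**Keywords:** Lur'e network, reciprocity, lower bound, weighted clustering, absolute stability

## I. Introduction

Scalar Lur'e subsystems coupled over an undirected graph describe, for instance, RC circuits with a nonlinear leak at every node. Such a network is reciprocal: its couplings are symmetric, and its natural output is read where the input acts. A reduced model with these properties is passive by construction, so preserving them is a common goal.

Several reduction methods are available. Balancing the linear part lowers the number of states [2], [3]. Deleting circuit elements [4], clustering nodes [5] and quadrature with positive weights [6] also remove nonlinear elements. Recent error bounds for linear networks are given in [7], and limits that reciprocity imposes on the responses of mechanical networks are studied in [8].

The closest work is that of Dou, Cheng and Scherpen [1]. It weights the clustering projection by the slope bounds of the nodes and bounds the error through the norm $\gamma_H$ of an auxiliary linear system. That bound does not say how many clusters are needed. As soon as two nodes are merged, the feedthrough of the auxiliary system is a nonzero projector. Hence $\gamma_H\ge1$, and the bound never falls below the gain of the linear part. We know of no earlier lower bound that covers all reciprocal reductions of a Lur'e network.

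We show that the weights in [1] can make an exponential difference, even when only one scalar output is to be reproduced. With equal weights the reduced model is reciprocal. We prove that every reciprocal Lur'e model, however it is obtained, may need exponentially many nonlinear elements. With well-chosen unequal weights, polynomially many clusters suffice on graphs of bounded degree.

Some ingredients come from other fields. The upper bounds use neighborhood sampling, as in [9], and the multilevel Picard scheme of [10], [11]. The lower bound uses the co-content of a nonlinear circuit [12], a variant of the cube-connected cycles [13], and the edge-isoperimetric inequality [14]. Its last step is in the spirit of mass transport [15]. The analogous problem of imitating the local statistics of a graph by a small graph is studied in [16].

Section II defines the model classes, and Section III presents the results. Section IV describes the example behind the lower bound, and Section V concludes. The longer proofs are in the Appendix.

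*Notation:* $\|\cdot\|_2$ is the $\mathcal L_2$-norm of a signal, and $\mathrm{Lip}$ is the Lipschitz constant. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the parameters $\rho,\mu$ below, and on $\Delta$ where a degree bound is assumed.

## II. Preliminaries and Problem Setting

Fix $0<\rho<1$ and $\mu>0$. Let $\mathcal F_\mu$ be the set of functions $\phi$ with $\phi(0)=0$ and all difference quotients in $[0,\mu]$. We consider
$$\Sigma:\quad \dot x=-x+Wx-\phi(x)+bu,\qquad y=\tfrac1N b^Tx,\qquad x(0)=0.\tag{1}$$
Here $W\in\mathbb R^{N\times N}$ is symmetric and entrywise nonnegative with row sums at most $\rho$, and $b\in[0,1]^N$. This is the single-input network of [1] with positive damping and nonnegative input gains, after scaling time and input and setting $W=I-A-L$. We write $\mathcal N_\rho$ for this class, and $\mathcal N_{\rho,\Delta}$ for the subclass in which each node has at most $\Delta$ neighbors.

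Let $F$ map a signal $f$ to the solution of $\dot\xi=-\xi-\phi(\xi)+f$, $\xi(0)=0$. Since $\phi$ is nondecreasing, $F$ is 1-Lipschitz on $\mathcal L_2$, and $F(0)=0$. Therefore
$$x_i=F\Big(\sum_jW_{ij}x_j+b_iu\Big),\qquad \|x_i\|_2\le\frac{\|u\|_2}{1-\rho}.\tag{2}$$
This does not use the symmetry of $W$.

A *Lur'e model of size $r$* is a linear time-invariant system in feedback with $r$ copies of $\phi$. It has input $u$, output $\hat y$ and zero initial state. As in [1], its coefficients are fixed while $\phi$ ranges over $\mathcal F_\mu$. Its error is
$$\mathcal E=\sup_{\phi\in\mathcal F_\mu}\mathcal E_\phi,\qquad \mathcal E_\phi=\sup_{T>0,\ u\neq0}\frac{\|y-\hat y\|_{\mathcal L_2(0,T)}}{\|u\|_{\mathcal L_2(0,T)}}.$$

We compare two classes of models. A *weighted clustering* consists of the characteristic matrix $\Pi\in\{0,1\}^{N\times r}$ of a partition and a positive diagonal matrix $D$. With $\Pi^\dagger=(\Pi^TD\Pi)^{-1}\Pi^TD$, its model is
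$$\dot z=-z+\Pi^\dagger W\Pi z-\phi(z)+\Pi^\dagger bu,\qquad \hat y=\tfrac1Nb^T\Pi z.\tag{3}$$
This is the model of [1], where $D$ is the matrix of slope bounds. Every $D$ can arise in this way, since scaling $D$ has no effect and every number above $\mu$ is a valid slope bound.

A model is *reciprocal* if it has the form
$$E\dot z=-Kz-\sum_{k=1}^rm_kv_k\,\phi(v_k^Tz)+\hat bu,\qquad \hat y=\hat b^Tz,\tag{4}$$
with $E,K$ symmetric positive definite and *masses* $m_k>0$. The state dimension and the magnitudes of the coefficients are unrestricted, and the couplings may have either sign.

The network (1) is reciprocal with $E=I/N$, $K=(I-W)/N$, $m_k=1/N$, $\hat b=b/N$ and coordinate vectors $v_k$. The class also contains (3) with $D=I$, its versions with retuned undirected edges, and Galerkin projections followed by quadrature with positive weights.

The problem is to find the size that each class needs to guarantee $\mathcal E\le\varepsilon$, independently of $N$.

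## III. Main Results

### A. Absolute Stability and Sampling

Both upper bounds rest on the following lemma, which allows directed and signed couplings.

**Lemma 1.** *Consider the state equation in (1) with any real matrix $W$ and $|b_i|\le1$. Suppose that numbers $\Lambda_i\in[1,\Lambda]$ satisfy*
$$\sum_j|W_{ij}|\Lambda_j\le\rho\Lambda_i\quad\text{for all }i.\tag{5}$$
*Then the system is absolutely stable. Moreover, for every probability vector $\pi$ and $0<\varepsilon\le\frac12$, there are $Q\le(\Lambda/\varepsilon)^C$ nodes $i_1,\dots,i_Q$, possibly repeated, such that*
$$\Big\|\sum_i\pi_ix_i-\frac1Q\sum_{q=1}^Qx_{i_q}\Big\|_2\le\varepsilon\|u\|_2\quad\text{for all }u\in\mathcal L_2,\ \phi\in\mathcal F_\mu .$$

The proof is in Appendix A. Every model (3) satisfies (5) with $\Lambda_i=1$, because $\Pi^\dagger W\Pi$ is nonnegative with row sums at most $\rho$.

### B. Reduced Models of Polynomial Size

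**Theorem 1.** *Let $0<\varepsilon\le\frac12$.*

*(a) Every network in $\mathcal N_{\rho,\Delta}$ has a weighted clustering with $r\le\varepsilon^{-C}$ and $\mathcal E\le\varepsilon$.*

*(b) Every network in $\mathcal N_\rho$ has a Lur'e model with signed couplings, at most $\varepsilon^{-C}$ states and nonlinear elements, and $\mathcal E\le\varepsilon$.*

*Both models are absolutely stable. No small-gain condition on $\mu$ is needed.*

*Proof of (a).* It suffices to reach error $C\varepsilon$. We may assume that $\bar b=\frac1N\sum_ib_i>0$. Apply Lemma 1 with $\pi_i=b_i/(N\bar b)$. Let $k$ be the least integer with $\rho^k\le\varepsilon$, and let $\mathcal K$ be the set of nodes within distance $k$ of the sampled nodes. Then $|\mathcal K|\le Q(\Delta+1)^k\le\varepsilon^{-C}$. If $N\le(|\mathcal K|+Q)/\varepsilon$, keep every node.

Otherwise, divide the nodes outside $\mathcal K$ greedily into $Q$ groups whose sums $B_q$ of input gains differ by at most one. Form one cluster for each $i\in\mathcal K$, consisting of $i$ and the groups $q$ with $i_q=i$. Set $D_{ii}=N/\varepsilon$ on $\mathcal K$ and $D_{ii}=1$ elsewhere.

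Row $i$ of $\Pi^\dagger$ is a probability vector with weight at least $1-\varepsilon$ on node $i$. If $i$ is at distance less than $k$ from the samples, all its neighbors lie in $\mathcal K$. By (2), applied to (3),
$$z_i=F\Big(\sum_jW_{ij}z_j+b_iu+f_i\Big),\qquad\|f_i\|_2\le C\varepsilon\|u\|_2 .$$
Let $d_l$ be the largest value of $\|z_i-x_i\|_2$ within distance $l$ of the samples. Then $d_l\le\rho d_{l+1}+C\varepsilon\|u\|_2$ for $l<k$, and $d_k\le C\|u\|_2$. Hence $d_0\le C\varepsilon\|u\|_2$.

Finally, $N\hat y=\sum_{i\in\mathcal K}b_iz_i+\sum_qB_qz_{i_q}$ and $|B_q-N\bar b/Q|\le1+|\mathcal K|/Q$. So $\hat y$ is within $C\varepsilon\|u\|_2$ of $(\bar b/Q)\sum_qz_{i_q}$. The bound on $d_0$ and Lemma 1 finish the proof. ∎

Part (b) is proved in Appendix B.

### C. Lower Bound for Reciprocal Models

We first show that the output of a reciprocal model reveals the distribution of its internal steady state.

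Put $\alpha=1+\mu/2$ and $u_0=5\alpha$. A *test* is a function $\psi$ with $\psi(0)=0$ and $\mathrm{Lip}\,\psi\le\mu/4$. Apply the constant input $u_0$ to (4) with $\phi(\xi)=\mu\xi/2-\psi(\xi)$. Let $\hat\xi^\psi\in\mathbb R^r$ collect the steady-state values of $v_k^Tz$.

Let $V$ have rows $v_k^T$, and put $M=\operatorname{diag}(m_k)$ and $K'=K+\frac\mu2V^TMV$. Then
$$\hat\xi^\psi=\hat\beta+\hat G\psi(\hat\xi^\psi),\qquad\hat\beta=u_0VK'^{-1}\hat b,\qquad\hat G=VK'^{-1}V^TM.\tag{6}$$
We give $\mathbb R^r$ the inner product $\langle f,f'\rangle=\sum_km_kf_kf'_k$ and its norm $\|\cdot\|$. Then $\hat G$ is self-adjoint, and $\|\hat G\|\le2/\mu$ because $K'\succeq\frac\mu2V^TMV$. So (6) has a unique solution.

For two tests, let $f=(\psi-\psi')(\hat\xi^{\psi'})$. Subtracting their equations gives
$$\|\hat\xi^\psi-\hat\xi^{\psi'}\|\le C\|f\|,\qquad\|\hat\xi^\psi-\hat\xi^{\psi'}-\hat Gf\|\le C\,\mathrm{Lip}(\psi)\|f\|.\tag{7}$$

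Symbols without hats refer to $\Sigma$, for which $G=(\alpha I-W)^{-1}$ and $\beta=u_0Gb$. We write $\hat m(\cdot)$ for the total mass of a set of elements, and $m(\cdot)$ for the fraction of nodes in a set.

**Lemma 2.** *Let a reciprocal model approximate $\Sigma\in\mathcal N_\rho$ with $\mathcal E\le\varepsilon$. Let $C\sqrt\varepsilon\le s\le\frac14$. Let $Y\subset[\frac12,6]$ be closed, with open $s$-neighborhood $Y^s$. For every test $\psi$,*
$$\hat m(\hat\xi^\psi\in Y)\le m(\xi^\psi\in Y^s)+C\sqrt\varepsilon/s,$$
*and the same holds with the two systems exchanged.*

*Proof.* For constant $u$, (4) is a gradient flow of the strongly convex function
$$\tfrac12z^TKz+\sum_km_k\int_0^{v_k^Tz}\phi(\xi)\,d\xi-u\,\hat b^Tz .$$
Its minimum value $\hat J_\phi(u)$ vanishes at $u=0$, and $-\hat J_\phi'(u)$ is the steady-state output. Letting $T\to\infty$ shows that the two steady-state outputs differ by at most $\varepsilon|u|$. Hence
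$$|J_\phi(u_0)-\hat J_\phi(u_0)|\le\varepsilon u_0^2/2\quad\text{for all }\phi\in\mathcal F_\mu.\tag{8}$$

Choose a smooth $f:\mathbb R\to[0,1]$ that equals 1 on $Y$, vanishes off $Y^s$, and satisfies $|f'|\le C/s$ and $|f''|\le C/s^2$. Let $\phi$ correspond to $\psi$. For $t=\pm s\sqrt\varepsilon$, the function $\phi+tf'$ lies in $\mathcal F_\mu$.

Put $\hat I=\sum_km_kf(\hat\xi_k^\psi)$ and $I=\frac1N\sum_if(\xi_i^\psi)$. Inserting the unperturbed minimizer gives $\hat J_{\phi+tf'}\le\hat J_\phi+t\hat I$. For $\Sigma$, strong convexity with modulus $1-\rho$ gives
$$J_{\phi+tf'}\ge J_\phi+tI+\min_{d\ge0}\Big(\frac{1-\rho}2d^2-\frac{C|t|}sd\Big)\ge J_\phi+tI-C\varepsilon .$$
By (8), $t(I-\hat I)\le C\varepsilon$ for both signs of $t$. Thus $|I-\hat I|\le C\sqrt\varepsilon/s$. ∎

Our main result is the following.

**Theorem 2.** *There is a constant $C_1=C_1(\rho,\mu)$ with the following property. For every sufficiently large power of two $n$, there is a connected network $\Sigma_n\in\mathcal N_{\rho,3}$ with $N=(2n-1)2^n$ nodes such that every reciprocal model with $\mathcal E\le n^{-C_1}$ has size*
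$$r\ge2^{n-1}.$$
*Moreover, there is one $\phi_*\in\mathcal F_\mu$, independent of $n$, for which this holds with $\mathcal E_{\phi_*}$ in place of $\mathcal E$.*

The network is described in Section IV, and the proof is in Appendix C. The last assertion shows that knowing the nonlinearity in advance need not help.

Let $R_{\rm w}(\varepsilon)$ and $R_{\rm rec}(\varepsilon)$ be the least sizes with which weighted clusterings and reciprocal models, respectively, achieve $\mathcal E\le\varepsilon$ for every network in $\mathcal N_{\rho,\Delta}$.

**Corollary 1.** *For $\Delta\ge3$ and sufficiently small $\varepsilon$,*
$$\varepsilon^{-c}\le R_{\rm w}(\varepsilon)\le\varepsilon^{-C},\qquad\exp(\varepsilon^{-c})\le R_{\rm rec}(\varepsilon)\le\exp(\varepsilon^{-C}).$$

The proof is in Appendix D.

**Remark 1.** The gap is caused by nonlinearity. For $\phi(\xi)=a\xi$ with $0\le a\le\mu$, the transfer function in the variable $\zeta$ is $\int(\zeta+1+a-t)^{-1}d\varsigma(t)$. Here $\varsigma$ is a spectral measure of $W$, supported on $[-\rho,\rho]$ and of mass at most one. Its $r$-point Gauss rule matches the first $2r$ moments, so a geometric series bounds the error by $2\rho^{2r}/(1-\rho)$. The rule's nodes $t_k$ and weights $m_k$ define the reciprocal model $\dot z_k=-(1-t_k)z_k-\phi(z_k)+u$, $\hat y=\sum_km_kz_k$. Thus size $O(\log(1/\varepsilon))$ suffices for all linear $\phi$ at once.

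**Remark 2.** Passivity alone is cheap. Add the feedthrough $\varepsilon u$ to a model from Theorem 1. The error is then at most $2\varepsilon$, and $\int_0^Tu(\hat y+\varepsilon u)\,dt\ge\int_0^Tuy\,dt\ge0$.

## IV. Example

Let $n=2^d$, and let $\mathcal T$ be the complete binary tree with root $o$ and leaves $1,\dots,n$. The nodes of $\Sigma_n$ are the pairs $(\sigma,t)\in\{\pm1\}^n\times\mathcal T$. Each copy of $\mathcal T$ keeps its edges. In addition, the leaf $(\sigma,j)$ is joined to $(\sigma',j)$, where $\sigma'$ is $\sigma$ with coordinate $j$ flipped. Every edge has weight $w=\rho/15$, and $W$ has zero diagonal.

The input gains are $b=(\alpha I-W)\beta/u_0$, where
$$\beta(\sigma,o)=1,\qquad\beta(\sigma,j)=3+\sigma_jj/n,\qquad\beta=5\text{ at all other nodes}.$$
Since $1\le\beta\le5$ and $0\le W\beta\le\rho$, we have $b\in[0,1]^N$. The matrix $G$ is nonnegative with row sums at most 2.

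For $S\subset\{1,\dots,n\}$, let $\chi_S(\sigma)=\prod_{j\in S}\sigma_j$. We also regard $\chi_S$ as a vector on the network that vanishes off the roots. Let $\mathbb E_S$ denote the average over all $S$.

**Lemma 3.** *There are $c_0=c_0(\rho,\mu)\ge1$ and numbers $g_S\in[0,2]$ and $\gamma,\kappa\in[n^{-c_0},2]$ such that:*

1. *$G\chi_S=g_S\chi_S$ on the roots.*
2. *$G$ maps the vector that equals $\sigma_j$ at each leaf $(\sigma,j)$, and zero elsewhere, to a vector that equals $\gamma\sigma_j$ on the roots.*
3. *$\mathbb E_S[g_S\chi_S(\sigma)\chi_S(\sigma')]=\kappa$ whenever $\sigma,\sigma'$ are adjacent in the cube.*

*Proof.* The matrix $W$ maps $\chi_S(\sigma)f(t)$ to $\chi_S(\sigma)(W_Sf)(t)$. Here $W_S/w$ is the adjacency matrix of $\mathcal T$ plus a diagonal that is $-1$ at the leaves in $S$, $+1$ at the other leaves, and zero elsewhere. Put
$$G_S=(\alpha I-W_S)^{-1}=\sum_{l\ge0}\frac{(W_S+wI)^l}{(\alpha+w)^{l+1}},$$
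a sum of nonnegative matrices. Statements 1 and 2 hold with $g_S=G_S(o,o)$ and $\gamma=G_{\{j\}}(o,j)\ge w^d/(\alpha+w)^{d+1}$.

By Fourier inversion, the average in statement 3 is the entry of $G$ between the two roots. They are joined by a path of length $2d+1$, so this entry is at least $w^{2d+1}/\alpha^{2d+2}$. By symmetry, $\gamma$ and $\kappa$ do not depend on the coordinate. The upper bounds follow from the row sums of $G$. ∎

At accuracy $n^{-C_1}$, which is a negative power of $\log N$, a reciprocal model of this network needs at least $N/(4n)$ nonlinear elements. By Theorem 1, the projection of [1] with suitable weights reaches the same accuracy with $(\log N)^C$ clusters.

## V. Conclusions

For damped Lur'e networks of bounded degree, reciprocity raises the worst-case size of a reduced model from polynomial to exponential in a power of $1/\varepsilon$. Unequal clustering weights avoid this cost and retain absolute stability.

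The exponents are not determined here, and the upper bounds in Theorem 1 concern the scalar output rather than the full state. The lower bound concerns models built from the network's own nonlinearity. Whether it holds for a prescribed nonlinearity such as saturation remains open.

## Appendix

### A. Proof of Lemma 1

For $u=0$, condition (5) and $\xi\phi(\xi)\ge0$ show that $\max_i|x_i|/\Lambda_i$ decays at rate at least $1-\rho$. This proves absolute stability.

For the sampling statement, shift the time of observation to $0$, so that all signals vanish in the distant past. Put $a=(1-\rho)/4$ and $|f|_\lambda=\sup_{t\le0}e^{\lambda t}|f(t)|$ for $\lambda\in\{a,2a\}$.

Suppose $\dot e=-e-Z(t)e+We+f$ with $Z(t)$ diagonal and nonnegative. Variation of constants gives
$$(1-\lambda)|e_i|_\lambda\le\sum_j|W_{ij}||e_j|_\lambda+|f_i|_\lambda .$$
By (5), $\max_i|e_i|_\lambda\le C\Lambda\max_i|f_i|_\lambda$.

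Let $\tilde u$ solve $\dot{\tilde u}=-\tilde u+u$. For two pairs $(\phi,u)$ and $(\phi',u')$, apply this estimate to $e=x-x'-b(\tilde u-\tilde u')$. Write $\phi(x)-\phi(x')=Z(t)(x-x')$ with $0\le Z_{ii}\le\mu$, and note that $\sum_j|W_{ij}|\le\Lambda$. This gives
$$|x_i-x_i'|_\lambda\le C\Lambda^2\Big(|\tilde u-\tilde u'|_\lambda+\max_j|(\phi-\phi')(x_j')|_\lambda\Big).\tag{9}$$

Call a pair *normalized* if $\int_{-\infty}^0e^{2at}u^2dt\le1$. Then $|\tilde u|_a\le1$ by the Cauchy–Schwarz inequality. Taking $u'=0$ in (9) gives $|x_i|_a\le C\Lambda^2$.

Let $R=C\Lambda^4/\varepsilon$ with a large constant, and define $T$ by $e^{aT}=R$. On $[-T,0]$ we have $|\tilde u|\le R$, $|x_i|\le R^2$ and $\int\dot{\tilde u}^2dt\le CR^2$. In particular, $\tilde u$ is Hölder continuous there with exponent $1/2$ and constant $CR$.

Rounding on grids therefore divides the normalized pairs into at most $\exp(CR^6)$ classes. Within a class, $|\tilde u-\tilde u'|\le1/R$ on $[-T,0]$ and $|\phi-\phi'|\le1/R$ on $[-R^2,R^2]$. Times before $-T$ contribute at most $C\Lambda^2/R$ to the bracket in (9) for $\lambda=2a$. Hence $|x_i(0)-x_i'(0)|\le C\Lambda^4/R\le\varepsilon$ within a class.

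Draw $Q=\lceil CR^8\rceil$ nodes independently from $\pi$. By Hoeffding's inequality and a union bound, some draw has sampling error at most $\varepsilon$ at time $0$ for one representative of every class. Its error is then at most $3\varepsilon$ for every normalized pair.

Replacing $(\phi,u)$ by $(\phi(U\,\cdot)/U,\,u/U)$ divides the solution by $U$ and preserves $\mathcal F_\mu$. So the error at any time $t$ is at most $3\varepsilon U(t)$, where
$$U(t)^2=\int_0^te^{-2a(t-t')}u(t')^2dt'.$$
Since $\|U\|_2=\|u\|_2/\sqrt{2a}$, rescaling $\varepsilon$ completes the proof. ∎

### B. Proof of Theorem 1(b)

We adapt the multilevel Picard recursion [10], [11]. Let $s_i=\sum_jW_{ij}$, and let $P$ be an integer chosen below. Define random signals by $X_i^0=0$ and
$$X_i^k=F\Big(b_iu+\sum_{l=1}^{k-1}\frac{s_i}{P^{k-l}}\sum_{q=1}^{P^{k-l}}\big(X_{j_{lq}}^l-X_{j_{lq}}^{l-1}\big)\Big).$$
The indices $j_{lq}$ are independent with law $W_{ij}/s_i$, and the double sum is omitted if $s_i=0$. Given the indices, every $X$ on the right is a fresh independent copy.

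Each realization is a tree-shaped Lur'e network whose coefficients do not depend on $\phi$ or $u$. By induction it has at most $(3P)^k$ nodes. It satisfies (5) when a node of level $l$ is given weight $3^l$, because $\sum_{l=1}^{k-1}(3^l+3^{l-1})\le3^k$.

The mean of the double sum telescopes to $\sum_jW_{ij}\mathbb EX_j^{k-1}$. Put $e_k=\max_i(\mathbb E\|X_i^k-x_i\|_2^2)^{1/2}$. Separating bias and variance and using (2), we obtain
$$e_k\le\rho e_{k-1}+\rho\sum_{l=1}^{k-1}P^{-(k-l)/2}(e_l+e_{l-1}).$$
Let $\vartheta=(1+\rho)/2$, and take $P>4$ so large that $\rho\big(1+2/(\vartheta\sqrt P-1)\big)\le\vartheta$. Induction gives $e_k\le\vartheta^k\|u\|_2/(1-\rho)$.

Choose the least $k$ with $\vartheta^k\le\varepsilon$, and form the disjoint union of the finitely many possible trees of level $k$. Assume again that $\bar b>0$. Let $\pi$ be the law of the root of $X_i^k$ when $i$ is drawn with probability $b_i/(N\bar b)$. Then $\bar b$ times the $\pi$-average of the states is within $e_k$ of $y$.

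Apply Lemma 1 with $\Lambda=3^k\le\varepsilon^{-C}$, and keep only the trees that contain sampled nodes. The result is absolutely stable, has at most $Q(3P)^k\le\varepsilon^{-C}$ nodes, and has error at most $C\varepsilon$. Rescaling $\varepsilon$ proves the claim. ∎

### C. Proof of Theorem 2

We use tests to attach a vertex of the cube to elements of the reduced model. Reciprocity then forces adjacent vertices to carry nearly equal mass, which a small model cannot achieve.

Take $n$ large and set
$$\theta=n^{-c_0}\le1/n,\qquad\delta=\theta^7,\qquad h=\gamma\delta\in[\theta^8,2\theta^7],\qquad\delta'=\theta^{12},\qquad s=\theta^{16}.$$
Consider a reciprocal model with $\mathcal E\le\theta^{50}$, so that $C_1=50c_0$. The error term in Lemma 2 is then $C\theta^9$.

*Step 1: the tests.* Let $\omega(t)=\min\{1,\max(0,2-2|t|)\}$. This trapezoid equals 1 on $[-\frac12,\frac12]$ and vanishes off $(-1,1)$. Define
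$$p_S(\xi)=\sum_{j\in S}\Big[\omega\big(2n(\xi-3-\tfrac jn)\big)-\omega\big(2n(\xi-3+\tfrac jn)\big)\Big],$$
$$q_S(\xi)=\sum_{i=0}^{|S|}(-1)^i\,\omega\Big(\frac{\xi-1}h-|S|+2i\Big).$$
Both functions are bounded by 1. They are supported in $[\frac32,\frac92]$ and $[\frac78,\frac98]$, with Lipschitz constants at most $4n$ and $2/h$, respectively. For every $\sigma$,
$$q_S(\xi)=\chi_S(\sigma)\quad\text{if}\quad\Big|\xi-1-h\sum_{j\in S}\sigma_j\Big|\le h/2.\tag{10}$$

We use the tests $0$, $\psi_S^1=\delta p_S$ and $\psi_S^2=\delta p_S+\delta'q_S$. Their Lipschitz constants are at most $6\theta^4$. Denote the steady states of $\Sigma_n$ by $\beta,\xi_S^1,\xi_S^2$, and those of the model by the same symbols with hats. We have exactly
$$\xi_S^1=\beta+\delta Gp_S(\beta),\qquad\xi_S^2=\xi_S^1+\delta'G\chi_S .$$
Indeed, $p_S$ is constant within distance $1/(4n)$ of each value of $\beta$, and $2\delta+2\delta'\le1/(4n)$. Also $2\delta'\le h/2$, so Lemma 3 and (10) show that these vectors solve (6). On the roots,
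$$\xi_S^1=1+h\sum_{j\in S}\sigma_j,\qquad\xi_S^2=\xi_S^1+\delta'g_S\chi_S(\sigma).\tag{11}$$
At every other node, both exceed $3/2$.

*Step 2: estimates in the model.* Let $\Omega=\{k:|\hat\beta_k-1|<s\}$. By Lemma 2,
$$\hat m(\Omega)\ge\frac1{2n-1}-C\theta^9\ge\frac1{2n}.$$
The same lemma shows that in each test the elements with values in $[\frac12,6]$ have mass at most 2. Hence $\hat m(\Omega)$, $\|p_S(\hat\beta)\|$ and $\|q_S(\hat\xi_S^1)\|$ are at most 2. By (7),
$$\|\hat\xi_S^1-\hat\beta\|\le C\theta^7,\qquad\|\hat\xi_S^2-\hat\xi_S^1\|\le C\theta^{12},\tag{12}$$
$$\big\|(\hat\xi_S^2-\hat\xi_S^1)/\delta'-\hat Gq_S(\hat\xi_S^1)\big\|\le C\theta^4.\tag{13}$$
Also by (7), $\|\hat\xi_S^1-\hat\beta-\delta\hat Gp_S(\hat\beta)\|\le Cn\delta^2$. Since $p_S=\sum_{j\in S}p_{\{j\}}$, the vector
$$a_S=\hat\xi_S^1-\hat\beta-\sum_{j\in S}(\hat\xi_{\{j\}}^1-\hat\beta)$$
satisfies $\|a_S\|\le Cn^2\delta^2\le C\theta^{12}$.

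*Step 3: labels.* Give each $k\in\Omega$ a label $\ell(k)\in\{\pm1\}^n$, where $\ell_j(k)=1$ exactly when $(\hat\xi_{\{j\}}^1)_k\ge1$. Let $\hat\chi_S$ equal $\chi_S(\ell(k))$ on $\Omega$ and zero elsewhere. We claim that, for every $S$,
$$\sum_{k\in\Omega}m_k\big|(\hat G\hat\chi_S-g_S\hat\chi_S)_k\big|\le C\theta^4.\tag{14}$$

Fix $S$. Call $k\in\Omega$ *regular* if two conditions hold:

- (i) In each of the tests $\psi_{\{1\}}^1,\dots,\psi_{\{n\}}^1,\psi_S^1,\psi_S^2$, its value is at distance less than $s$ from the value of some root in the same test.
- (ii) Both $|a_S|$ and $|\hat\xi_S^2-\hat\xi_S^1|$ are at most $h/2$ at $k$.

In any one test, the elements of $\Omega$ that leave $[\frac34,\frac54]$ have mass at most $C\theta^{14}$, by (12) and Chebyshev's inequality. Those that stay in this interval and violate (i) have mass at most $C\theta^9$, by Lemma 2. Condition (ii) fails on mass at most $C\theta^{24}/h^2\le C\theta^8$. So the irregular elements have mass at most $C\theta^8$ in total.

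At a regular element, $|\hat\xi_{\{j\}}^1-1-h\ell_j|<s$ for every $j$. The bound on $a_S$ in (ii) then gives
$$\Big|\hat\xi_S^1-1-h\sum_{j\in S}\ell_j\Big|\le h/2+(2n+1)s .$$
Distinct root values of $\xi_S^1$ are at least $2h$ apart, so (i) improves this bound to $s$. By (10), $q_S(\hat\xi_S^1)=\hat\chi_S$ at this element.

Likewise, (i), (ii) and (11) force $\hat\xi_S^2$ to lie within $s$ of $1+h\sum_{j\in S}\ell_j+\delta'g_S\hat\chi_S$. Thus, at regular elements,
$$\big|(\hat\xi_S^2-\hat\xi_S^1)/\delta'-g_S\hat\chi_S\big|\le2s/\delta'=2\theta^4.\tag{15}$$

Now consider an element outside $\Omega$ with $q_S(\hat\xi_S^1)\ne0$. Either $s\le|\hat\beta-1|\le\frac14$ or $|\hat\xi_S^1-\hat\beta|\ge\frac18$ there. By Lemma 2 and (12), such elements have mass at most $C\theta^9$. Consequently $\|q_S(\hat\xi_S^1)-\hat\chi_S\|\le C\theta^4$.

Together with (13), (15) and $\hat m(\Omega)\le2$, this bounds the regular part of the sum in (14). The irregular part is at most $C\theta^4$ by the Cauchy–Schwarz inequality, since $\|\hat G\hat\chi_S-g_S\hat\chi_S\|\le C$. This proves (14).

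*Step 4: reciprocity.* Let $e_\sigma$ be the indicator of the elements of $\Omega$ with label $\sigma$, and let $\nu(\sigma)$ be their mass. Put
$$\eta(\sigma)=\mathbb E_S\big\langle e_\sigma,|\hat G\hat\chi_S-g_S\hat\chi_S|\big\rangle .$$
By (14), $\sum_\sigma\eta(\sigma)\le C\theta^4$. Since $e_\sigma=\mathbb E_S[\chi_S(\sigma)\hat\chi_S]$, statement 3 of Lemma 3 gives, for adjacent $\sigma,\sigma'$,
$$\big|\langle e_{\sigma'},\hat Ge_\sigma\rangle-\kappa\nu(\sigma')\big|\le\eta(\sigma').$$
The inner product is symmetric in $\sigma,\sigma'$ because $\hat G$ is self-adjoint. Hence $\kappa|\nu(\sigma)-\nu(\sigma')|\le\eta(\sigma)+\eta(\sigma')$. Summing over the edges of the cube gives
$$\sum_{\{\sigma,\sigma'\}}|\nu(\sigma)-\nu(\sigma')|\le Cn\theta^4/\kappa\le C\theta^2.\tag{16}$$

Every nonempty $A\subset\{\pm1\}^n$ has at least $|A|(n-\log_2|A|)$ boundary edges [14]. Apply this to the sets $\{\nu>t\}$, which have at most $r$ points, and integrate over $t>0$. The left side of (16) is therefore at least $(n-\log_2r)\,\hat m(\Omega)$. It follows that $n-\log_2r\le Cn\theta^2\le1$, that is, $r\ge2^{n-1}$.

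*Step 5: one nonlinearity.* Choose a sequence $(\phi_k)$ whose tails are all dense in $\mathcal F_\mu$ for locally uniform convergence. Choose $t_k>0$ so that the sets $t_k/k\le|\xi|\le kt_k$ are disjoint. Define $\phi_*(0)=0$, with derivative $\phi_k'(\xi/t_k)$ almost everywhere on the $k$th set and zero elsewhere. Then
$$|\phi_*(t_k\xi)/t_k-\phi_k(\xi)|\le\mu/k\quad\text{for }|\xi|\le k .$$
So the rescalings of $\phi_*$ are dense in $\mathcal F_\mu$. Rescaling does not change $\mathcal E_\phi$, and solutions on a finite horizon depend continuously on $\phi$. Hence $\mathcal E_{\phi_*}=\mathcal E$ for every model. ∎

### D. Proof of Corollary 1

Theorem 1(a) bounds $R_{\rm w}$ from above. Theorem 2, with the largest power of two $n\le\varepsilon^{-1/C_1}$, bounds $R_{\rm rec}$ from below. The other two bounds are elementary.

*Upper bound on $R_{\rm rec}$.* Round the entries of $W$ and $b$ down to multiples of $\varepsilon$. Starting from zero, iterate (2) for the rounded network $k$ times, where $k$ is least with $\rho^k\le\varepsilon$. This approximates each $x_i$ within $C\varepsilon\|u\|_2$.

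The iterate at $i$ depends only on the tree of walks of length at most $k$ from $i$, labeled by the rounded entries. There are at most $(C/\varepsilon)^{C(\Delta+1)^k}\le\exp(\varepsilon^{-C})$ such trees. Cluster the nodes by their trees and take $D=I$. The orthogonal projector $P=\Pi\Pi^\dagger$ then satisfies $\|x-Px\|_2\le C\sqrt N\varepsilon\|u\|_2$.

The difference $e=Px-\Pi z$ obeys $\dot e=-PH(t)(e+x-Px)$, where $H(t)$ is symmetric with spectrum in $[1-\rho,2+\mu]$. Taking the inner product with $e$ and integrating gives $(1-\rho)\|e\|_2\le(2+\mu)\|x-Px\|_2$. Hence $\mathcal E\le C\varepsilon$, and we rescale $\varepsilon$.

*Lower bound on $R_{\rm w}$.* Take $W=0$, $N=16(r+1)$ and $b_i=i/N$. For any weighted clustering of size at most $r$, some open interval in $[\frac12,1]$ of length $1/(2r+2)$ contains no entry of $\Pi^\dagger b$. Let $\psi\ge0$ be the tent function on this interval with slopes $\pm\mu/4$.

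Apply the constant input $\alpha$, first with $\phi(\xi)=\mu\xi/2$ and then with $\phi(\xi)=\mu\xi/2-\psi(\xi)$. The reduced steady state is $\Pi^\dagger b$ both times. The steady state of node $i$ increases by at least $c\psi(b_i)$, so the output increases by at least $c/r^2$. Thus $\mathcal E\ge c/r^2$. ∎
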